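# Transfer Learning for Covariance Matrices from a Mixture of Sources: Optimality and Computation

Claude

*Autonomous unpublished manuscript*

Cai and Kim showed that a source sample improves the minimax rate for a bandable covariance matrix only when the source covariance is close to the target covariance. We determine how far this requirement can be relaxed when there are $K$ sources and only an unknown convex combination of them is close to the target.

For $n_t$ sub-Gaussian target observations in dimension $d\le e^{n_t}$, we prove upper and lower bounds on the squared spectral-norm risk that agree within the iterated-logarithm factor $(\log^* n_t)^2$. If $d\ge n_t$ and $K$ grow polynomially, the sources are amply sampled and the mixture fits accurately, the bounds agree up to constants. For large $K$ in this regime, mixing adds exactly one half to the source decay rate, apart from an explicit logarithm. For a Gaussian target in the convex hull of known sources with decay rate $\alpha$, semidefinite programming attains the optimal rate up to logarithms when $K\le n_t^{1/(\alpha+1)}$. For polynomially larger $K$, an explicit example gives low-degree evidence that efficient estimators must lose part or all of the gain.

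*Keywords and phrases:* Bandable structure, Convex aggregation, Low-degree polynomial, Minimax lower bound, Phase transition, Transfer learning.

## 1. Introduction

A covariance matrix is bandable if its entries decay away from the diagonal. Bickel and Levina [2] studied this structure, and Cai, Zhang and Zhou [6] found the optimal squared spectral-norm risk. With $m$ observations, dimension $d$ and decay rate $\alpha$, it is of order
$$\psi_\alpha(m):=\frac{(m^{1/(2\alpha+1)}\wedge d)+\log d}{m}.$$
Cai and Yuan [5] attained this rate adaptively.

Cai and Kim [4] added a source sample whose covariance lies within $\delta$ of the target covariance. Let $n_t,n_s$ be the two sample sizes and $\alpha_t,\alpha_s$ the two decay rates, and put $\alpha_{\max}=\alpha_t\vee\alpha_s$. Their minimax rate can be written as
$$\Phi:=\psi_{\alpha_{\max}}(n_t+n_s)+\big(\psi_{\alpha_t}(n_t)\wedge\delta^2\big).\tag{1}$$
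A nearby source lends its decay rate to the target, an effect they call *auto-smoothing*. In their *strong disparity model*, where $\delta^2\gtrsim\psi_{\alpha_t}(n_t)$, the source does not improve the rate.

Since (1) is optimal in its model, the room for improvement lies in the hypothesis that a close source exists. We ask what remains possible when every source may have strong disparity but some blend of them is close to the target. This is natural in the phoneme example of [4], where a rare sound shares different features with different common sounds. It holds exactly when the target population is a mixture of centered source populations, a standard assumption in multiple-source adaptation [13].

**1.1. Formulation of the problem.** Let $\mathcal D_\alpha(M)$ be the set of symmetric $d\times d$ matrices $B$ such that
$$\max_j\sum_{i:|i-j|>u}|b_{ij}|\le Mu^{-\alpha}\qquad\text{for all }u>0,$$
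and let $\mathcal B_\alpha(M)$ consist of its positive definite members.

We observe $n_t$ vectors from a target distribution with covariance $\Sigma$, and $n_s$ vectors from each of $K$ source distributions with covariances $\Sigma_1,\dots,\Sigma_K$. All observations are independent and centered, and satisfy $\mathbb E\exp\{(x^\top X)^2/\rho^2\}\le2$ for every unit vector $x$. The model requires
$$\Sigma\in\mathcal B_{\alpha_t}(M_t),\qquad \Sigma_j\in\mathcal B_{\alpha_s}(M_s),\qquad \Big\|\Sigma-\sum_{j=1}^K\theta_j\Sigma_j\Big\|_1\le\delta$$
for some unknown probability vector $\theta$. Here $\|\cdot\|_1$ is the largest absolute column sum. We write $\mathfrak R$ for the minimax risk under squared spectral-norm loss. The case $K=1$ is the centered version of the model in [4].

**1.2. Main results and our contribution.** Define
$$\Lambda:=\log\big(e+Kn_t^{-1/(2\alpha_s+2)}\big),\qquad \kappa:=(n_t\Lambda)^{1/(2\alpha_s+2)},$$
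$$\Psi:=\frac{\min\{K-1,\ \kappa,\ n_t^{1/(2\alpha_{\max}+1)},\ d\}}{n_t},\qquad \Upsilon:=\frac{(K-1)\wedge\log d}{n_t}.$$
For $n_t,d\ge2$ with $\log d\le n_t$, and for all $K$, $n_s$ and $\delta$, we prove
$$\Psi+\Phi+\Upsilon\ \lesssim\ \mathfrak R\ \lesssim\ \Psi+(\log^*n_t)^2(\Phi+\Upsilon).\tag{2}$$
Here $\log^*n$ is the number of logarithms needed to bring $n$ down to at most one.

The term $\Psi$ is the main price of the unknown weights. It grows linearly in $K$ at first, but by $K\approx n_t^{1/(2\alpha_s+2)}$ it has almost stopped growing. Suppose that $K$ is polynomially larger than this, that $d\ge n_t$, that both are polynomial in $n_t$, and that $\Phi$ is negligible. Then the risk has the target-only exponent for the decay rate
$$\alpha_t\vee(\alpha_s+\tfrac12).$$
Thus sources that are individually useless, and even rougher than the target, can together give a polynomial gain. The lower bound shows that the extra one half cannot be increased.

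We then study computation for a Gaussian target in the convex hull of known sources, with a common decay rate $\alpha$ and polynomial dimension $d\ge n_t$. A polynomial-time estimator attains, up to logarithms,
$$\Psi^{\rm C}:=\frac{\min\{K,\ n_t^{1/(2\alpha+2)}\vee\sqrt K,\ n_t^{1/(2\alpha+1)}\}}{n_t}.\tag{3}$$
Wherever this is polynomially larger than $\Psi$, we match its exponent by a testing lower bound against polynomials of degree at most a small multiple of $\log n_t$.

Besides [4], the closest work is the theory of convex aggregation of Nemirovski [14] and Tsybakov [20]. Under a Hilbert norm, it gives a squared error of order $\sqrt{\log K/n}$ for large dictionaries. That rate is false in general under the spectral norm (Proposition 3.3), so a different argument is needed. Raninen, Tyler and Ollila [17] combine sample covariances with nonnegative weights under Frobenius loss. Chakraborty and Maity [7] study multi-source transfer with a separate bias bound for each source. The exponent $(2\alpha+1)/(2\alpha+2)$ is familiar from Frobenius loss [6]; here it arises under the spectral norm.

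**1.3. Organization and notation.** Section 2 presents the minimax bounds, Section 3 treats computation, and Section 4 discusses what remains open. The proofs are in the Supplementary Material below.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix, $\|B\|_{L^p}=(\mathbb E\|B\|^p)^{1/p}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha_t,\alpha_s,M_t,M_s,\rho$ and on quantities declared fixed. The sample second-moment matrices of the target and the sources are $S$ and $S_1,\dots,S_K$.

Split $\{1,\dots,d\}$ into consecutive blocks of length $k$, the last possibly shorter. As in [4], the operator $T_k$ keeps the diagonal blocks of a matrix and their immediate neighbors. A *$k$-window* is a union of two consecutive blocks, or the whole index set if there is only one block.

## 2. Optimal transfer from a mixture

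**2.1. Estimation method and minimax upper bound.** The target sample estimates $e^h$ prescribed bilinear forms of $\Sigma$ simultaneously with error about $\sqrt{h/n_t}$. Detecting the norm of an arbitrary $k\times k$ matrix requires $h\asymp k$. The following lemma shows that far fewer forms can suffice on a convex hull.

**Lemma 2.1 (Norming set).** *Let $A_1,\dots,A_K$ be symmetric $k\times k$ matrices with $\|A_j\|\le a$, and let $0<\varepsilon\le a$. Put $s=\lceil64a^2/\varepsilon^2\rceil$ and $h=s\log(e+K/s)$. There is a set $\mathcal W$ of unit vectors with*
$$\log|\mathcal W|\le Ch\log(e+k/h)$$
*such that every $D\in\operatorname{conv}\{\pm A_j\}$ satisfies*
$$\|D\|\le\varepsilon+4\max_{x,y\in\mathcal W}|x^\top Dy|.$$

For $\varepsilon>a$, any single unit vector serves as $\mathcal W$. The proof runs a noisy power method [15, 10] whose steps are the sparse averages of Maurey's empirical method [16]. Nets obtained by sampling were used to compute operator norms by Brandão and Harrow [3]. What matters here is that the dimension enters only through the ratio $k/h$.

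We apply the lemma at several distances from the diagonal and then use a minimum distance rule in the spirit of Yatracos [22].

**Algorithm 1** (Multiscale mixture estimator).

1. Let $v=\lceil n_s^{1/(2\alpha_{\max}+1)}\rceil\wedge d$. Let $A_j$ be a nearest point to $T_vS_j$ in $\mathcal D_{\alpha_s}(M_s)$ under the spectral norm. Put $\mathcal C=\operatorname{conv}\{A_j\}$.
2. Put $R_0=1$, $R_\ell=R_{\ell-1}\lceil\exp(R_{\ell-1}^{\alpha_s/4})\rceil$ and $k_\ell=R_\ell\lceil\kappa\rceil$. Let $L$ be the first index with $R_L^{2\alpha_s}\ge n_t$. Define $U_0=T_{k_0}$ and $U_\ell=T_{k_\ell}-T_{k_{\ell-1}}$.
3. For each $k_0$-window $I$, let $\mathcal W_{0,I}$ be a smallest $1/4$-net of the unit sphere of $\mathbb R^I$. For $1\le\ell\le L$ and each $k_\ell$-window $I$, obtain $\mathcal W_{\ell,I}$ from Lemma 2.1, applied to the matrices $2(U_\ell A_j)_{II}$ with accuracy $\varepsilon_\ell=R_{\ell-1}^{-\alpha_s/2}\sqrt{\kappa/n_t}$.
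4. Output a minimizer $\widehat\Sigma$ of $|S-A|_\star$ over $A\in\mathcal C$, where
$$|B|_\star:=\sum_{\ell=0}^L\ \max_I\ \max_{x,y\in\mathcal W_{\ell,I}}|x^\top(U_\ell B)_{II}\,y|.$$

This algorithm handles the regime in which $\kappa$ determines $\Psi$. Simpler estimators, given in the proof, cover the other regimes.

**Theorem 2.2 (Minimax upper bound).** *Let $n_t,d\ge2$ and $\log d\le n_t$. For all $K\ge1$, $n_s\ge0$ and $\delta\ge0$,*
$$\mathfrak R\lesssim\Psi+(\log^*n_t)^2(\Phi+\Upsilon).$$
*The factor $(\log^*n_t)^2$ can be omitted if $\min\{K-1,n_t^{1/(2\alpha_{\max}+1)},d\}\le\kappa$.*

**2.2. Matching lower bound.** Each of the three terms is necessary.

**Theorem 2.3 (Minimax lower bound).** *Under the conditions of Theorem 2.2,*
$$\mathfrak R\gtrsim\Psi+\Phi+\Upsilon.$$
*The lower bound $\Psi$ holds even if all distributions are Gaussian, $\delta=0$, and the source covariances are known.*

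Together, the two theorems give the exact worth of a large collection of sources.

**Corollary 2.4 (Half a unit of decay).** *Fix $C_0\ge1$ and $\beta>1/(2\alpha_s+2)$. Suppose that $K=\lfloor n_t^\beta\rfloor$, $n_t\le d\le n_t^{C_0}$, $n_s\ge n_t^{1+1/(2\alpha_s)}$ and $\delta^2\le1/n_t$. Then, as $n_t\to\infty$,*
$$\mathfrak R\asymp\min\Big\{n_t^{-\frac{2\alpha_t}{2\alpha_t+1}},\ \ n_t^{-\frac{2\alpha_s+1}{2\alpha_s+2}}(\log n_t)^{\frac1{2\alpha_s+2}}\Big\}.$$

Indeed, here $\Lambda\asymp\log n_t$ and $\Phi+\Upsilon\lesssim(\log n_t)/n_t$, so $\Psi$ dominates both sides of (2).

In this regime, transfer improves the rate if and only if $\alpha_s>\alpha_t-1/2$. Through $\Lambda$, the number of sources has only a logarithmic effect. When $\alpha_s=\alpha_t=\alpha$ and $d\ge n_t$, the term $\Psi$ stays of smaller order than the target-only rate as long as $\log K\ll n_t^{1/(2\alpha+1)}$.

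## 3. Efficient transfer from a mixture

Algorithm 1 uses norming sets of superpolynomial size. To isolate the computational question, we consider a *benchmark model*. Write $n=n_t$ and assume $n\le d\le n^{C_0}$ for a fixed $C_0$. The matrices $\Sigma_j\in\mathcal B_\alpha(M)$ are known and satisfy $\|\Sigma_j\|\le3/2$. The target is $N(0,\Sigma)$ with $\Sigma\in\operatorname{conv}\{\Sigma_j\}$.

For $K=\lfloor n^\beta\rfloor$ with fixed $\beta>0$, the proofs for Section 2, with $A_j=\Sigma_j$, show that the minimax risk in this model is of order $\Psi$.

**3.1. Semidefinite estimator.** We use a dyadic block layout, as in Cai and Yuan [5]. Let $k_0=\lceil n^{1/(2\alpha+2)}\rceil$ and estimate $T_{k_0}\Sigma$ by $T_{k_0}S$. For $k=k_0,2k_0,4k_0,\dots$ below $d$, the matrix $(T_{2k}-T_k)\Sigma$ consists of $k$-blocks lying two or three block positions from the diagonal. Each such block $\Theta$ lies in the convex hull of the corresponding source blocks $B_j$, and $\|B_j\|\le Mk^{-\alpha}$. We estimate it as follows.

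**Algorithm 2** (Estimator for one block).

1. Let $\{F_l\}$ be a Frobenius-orthonormal basis of $\operatorname{span}\{B_j\}$. Let $P$ and $Q$ project onto the eigenspaces of $\sum F_lF_l^\top$ and $\sum F_l^\top F_l$, respectively, with eigenvalues above $\sqrt K$.
2. On each of two disjoint halves of the sample, compute the empirical version of $P\Theta$ and project it orthogonally onto $\operatorname{span}\{PB_j\}$. Call the results $Y_1,Y_2$. Let $\widehat\Theta_1$ minimize
$$\max_{w\in\operatorname{range}P,\ \|w\|=1}w^\top(Y_1-B)(Y_2-B)^\top w$$
over $B\in\operatorname{conv}\{PB_j\}$, with $\widehat\Theta_1=0$ if $P=0$. Obtain an estimate $\widehat\Theta_2$ of $\Theta Q$ in the same way, after transposing.
3. Let $\widehat\Theta_3$ be the orthogonal projection of the empirical block onto $\operatorname{span}\{B_j\}$. Output
$$\widehat\Theta=\widehat\Theta_1+(I-P)\widehat\Theta_2+(I-P)\widehat\Theta_3(I-Q).$$

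With $Y_\pm=(Y_1\pm Y_2)/2$, the objective in Step 2 is the top eigenvalue of $(Y_+-B)(Y_+-B)^\top-Y_-Y_-^\top$ on the range of $P$. A Schur complement turns its minimization into a semidefinite program, which it suffices to solve to accuracy $1/n$. The procedure therefore uses a number of arithmetic operations polynomial in $n$ and $K$.

**Theorem 3.1 (Polynomial-time upper bound).** *In the benchmark model with $n\ge2$, a polynomial-time estimator has risk at most $C\Psi^{\rm C}\log^4n$.*

**3.2. Low-degree lower bound.** We now construct an example that accounts for the term $\sqrt K$ in (3). For a $k\times k$ matrix $B$ with $2k\le d$, let $\mathcal E(B)$ be the $d\times d$ matrix with upper left corner $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ and zeros elsewhere.

Let $k=2^q$ and index the coordinates of $\mathbb R^k$ by $\mathbb F_2^q$. For $a,b\in\mathbb F_2^q$, define the signed permutation matrix
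$$W_{a,b}(x,y)=(-1)^{b\cdot x}\,\mathbf 1\{y=x+a\}.$$
The sources are the $2k^2$ matrices $I\pm\varepsilon\mathcal E(W_{a,b})$, repeated if necessary to make $K$.

For a polynomial $f:\mathbb F_2^q\to\mathbb F_2$ of degree at most two, put $u_f(x)=k^{-1/2}(-1)^{f(x)}$. Every difference $f(x)+f(x+a)$ is an affine function $b_a\cdot x+c_a$, and so
$$u_fu_f^\top=\frac1k\sum_a(-1)^{c_a}W_{a,b_a}.$$
This is the usual expansion of a stabilizer state in Pauli matrices. It shows that the source hull contains both $I$ and
$$\Sigma_f:=I+\varepsilon\mathcal E(u_fu_f^\top).$$

Let $\mathbb P_0$ be the law of $n$ observations from $N(0,I)$. Let $\mathbb P_1$ be their law when $f$ is drawn uniformly and the covariance is $\Sigma_f$. Since $\|\Sigma_f-I\|=\varepsilon$, an estimator with risk $o(\varepsilon^2)$ over the hull gives a consistent test between these laws.

**Theorem 3.2 (Low-degree lower bound).** *Fix $\beta>0$ and $\gamma\in(0,1)$, and let $K=\lfloor n^\beta\rfloor$. Let $k$ be the largest power of two not exceeding $\sqrt{K/2}\wedge n^{1/(2\alpha+1)}$, and put $\varepsilon^2=k^{1-\gamma}/n$. For large $n$, the example belongs to the benchmark model, and every real polynomial $g$ in the observations of degree at most $2\gamma\log_2k$ satisfies*
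$$|\mathbb E_1g-\mathbb E_0g|\le Ck^{-\gamma/4}\sqrt{\operatorname{Var}_0g}.$$

Bounds of this kind are standard evidence of computational hardness [11], but they do not prove it for all algorithms. In this example, exhaustive search over $f$ takes time $n^{O(\log n)}$, so the suggested barrier is quasi-polynomial. Chen, Gong, Haferkamp and Quek [9] obtained low-degree bounds for stabilizer states in a quantum measurement model. Table 1 summarizes the resulting phases.

**Table 1.** *Risk multiplied by $n$ in the benchmark model with $K=\lfloor n^\beta\rfloor$, ignoring logarithms. Without sources the value is $n^{1/(2\alpha+1)}$. In the last two rows, Theorem 3.2 matches the last column as $\gamma\downarrow0$.*

| Range of $\beta$ | Minimax | Theorem 3.1 |
|---|---|---|
| $0<\beta\le\frac1{2\alpha+2}$ | $K$ | $K$ |
| $\frac1{2\alpha+2}<\beta\le\frac1{\alpha+1}$ | $n^{1/(2\alpha+2)}$ | $n^{1/(2\alpha+2)}$ |
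| $\frac1{\alpha+1}<\beta<\frac2{2\alpha+1}$ | $n^{1/(2\alpha+2)}$ | $\sqrt K$ |
| $\beta\ge\frac2{2\alpha+1}$ | $n^{1/(2\alpha+2)}$ | $n^{1/(2\alpha+1)}$ |

The same example separates spectral-norm aggregation from its Hilbert-norm counterpart.

**Proposition 3.3 (Failure of the Euclidean aggregation rate).** *Drop bandability, and take $\varepsilon=1/2$, $q\ge3$ and $K=2k^2$ in the example. If $n\le\binom q2$, every estimator has maximal risk at least a universal constant $c>0$ over the source hull.*

At $n=\binom q2$, the quantity $\sqrt{\log K/n}$ tends to zero while the risk does not.

## 4. Discussions

Relaxing closeness to one source into closeness to a mixture adds $\Psi+\Upsilon$ to the rate of [4], up to the factor $(\log^*n_t)^2$. We do not know whether that factor is necessary. It has no effect once $\Psi\ge(\log^*n_t)^2(\Phi+\Upsilon)$.

Our estimators use the model parameters, and we have not treated adaptation. Theorem 3.1 assumes an exact mixture of known sources, and its extension to noisy sources is open. It would also be useful to support Theorem 3.2 by a reduction from an established hard problem.

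## Supplementary Material A. Proofs for Section 2

By rescaling, we take $\rho=2$. Then every $N(0,\Sigma)$ with $\|\Sigma\|\le3/2$, and every mixture of such laws, satisfies the sub-Gaussian condition. We write $n=n_t$.

**A.1. Preliminaries.** For symmetric $B$, splitting $T_kB$ into its three block diagonals gives
$$\|T_kB\|\le3\max_I\|B_{II}\|\le3\|B\|,\tag{4}$$
where $I$ ranges over the $k$-windows. Also $\|B\|\le\|B\|_1$. Hence, if $B\in\mathcal D_\alpha(M)$, any symmetric matrix that retains only entries of $B$ at distance greater than $k$ from the diagonal has norm at most $Mk^{-\alpha}$. This applies in particular to $B-T_kB$, which vanishes for $k\ge d$.

Let $\mathcal F$ be a finite set of linear functionals on symmetric matrices with $|\phi(B)|\le\|B\|$. Each has the form $\phi(B)=\sum\lambda_ix_i^\top Bx_i$ with unit vectors $x_i$ and $\sum|\lambda_i|\le1$. Thus $\phi(XX^\top)$ has bounded sub-exponential norm. Bernstein's inequality [21, Theorem 2.8.1] and a union bound give, for a sample of size $m$,
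$$\Big\|\max_{\phi\in\mathcal F}|\phi(S-\Sigma)|\Big\|_{L^2}\lesssim\sqrt{\frac{\log(e|\mathcal F|)}m}\qquad\text{if }\log|\mathcal F|\lesssim m.\tag{5}$$
Using (4) and $1/4$-nets of size at most $9^{2k}$ in each window, we obtain
$$\|T_k(S-\Sigma)\|_{L^2}^2\lesssim\frac{k+\log d}m\qquad\text{if }k+\log d\lesssim m.\tag{6}$$

Finally, $\Lambda=\log\{e+(K/\kappa)\Lambda^{1/(2\alpha_s+2)}\}\le\log(e+K/\kappa)+\frac12\log\Lambda$. Therefore
$$\Lambda/2\le\log(e+K/\kappa)\le\Lambda.\tag{7}$$

**A.2. Proof of Lemma 2.1.** Let $\mathcal G$ be the set of averages of $s$ elements of $\{\pm A_j\}$, with repetition allowed. Then $|\mathcal G|\le\binom{2K+s}s\le e^{Ch}$.

Put $m=k\wedge\lceil h\rceil$. Let $\mathcal W_0$ be a union of $1$-nets of the unit spheres of all $m$-dimensional coordinate subspaces, chosen so that $|\mathcal W_0|\le(3ek/m)^m$. The $m$ largest coordinates of a unit vector $v$ have Euclidean norm at least $\sqrt{m/k}$. Hence some $w\in\mathcal W_0$ satisfies $\langle w,v\rangle\ge\frac12\sqrt{m/k}$.

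Define
$$\mathcal W_{i+1}=\mathcal W_i\cup\{Gw/\|Gw\|:G\in\mathcal G,\ w\in\mathcal W_i,\ Gw\ne0\}.$$
Let $\tau=\lceil\log_2(2\sqrt{k/m})\rceil$ and $\mathcal W=\mathcal W_{\tau+1}$. Then
$$\log|\mathcal W|\le m\log(3ek/m)+(\tau+1)\log(1+|\mathcal G|)\le Ch\log(e+k/h).$$

Take $D\in\operatorname{conv}\{\pm A_j\}$ with $\lambda:=\|D\|>\varepsilon$. Changing the sign of $D$ if necessary, choose a unit vector $v$ with $Dv=\lambda v$. Let $G\in\mathcal G$ be the average of $s$ independent draws from a distribution on $\{\pm A_j\}$ with mean $D$. For every unit vector $w$,
$$\mathbb E\,Gw=Dw,\qquad \mathbb E\|Gw\|\le\|Dw\|+a/\sqrt s<\|Dw\|+\lambda/8.\tag{8}$$

Suppose that $\langle w,v\rangle>0$ and $\|Dw\|\le3\lambda/8$. By (8),
$$\mathbb E\langle Gw,v\rangle=\lambda\langle w,v\rangle>2\langle w,v\rangle\,\mathbb E\|Gw\|.$$
Some realization therefore satisfies $\langle Gw,v\rangle>2\langle w,v\rangle\|Gw\|$. For it, $Gw\neq0$, and $Gw/\|Gw\|$ has more than twice the correlation of $w$ with $v$.

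Start from the vector in $\mathcal W_0$ found above and repeat this step. A correlation cannot exceed one, so we must reach $w\in\mathcal W_\tau$ with $\|Dw\|>3\lambda/8$. For this vector, (8) gives $\mathbb E\|Gw\|<\frac43\|Dw\|$, while $\mathbb E\langle Gw,Dw\rangle=\|Dw\|^2$. The same averaging argument yields $x=Gw/\|Gw\|\in\mathcal W$ with
$$x^\top Dw>\tfrac34\|Dw\|>\lambda/4.\qquad\square$$

**A.3. Proof of Theorem 2.2.** Put $u=n^{1/(2\alpha_{\max}+1)}\wedge d$.

*Step 1: target-only estimators.* We have
$$\|\Sigma-T_k\Sigma\|\le\min\{M_tk^{-\alpha_t},\ M_sk^{-\alpha_s}+\delta\}.$$
By (6), suitable choices of $k$ in $T_kS$ give
$$\mathfrak R\lesssim\psi_{\alpha_t}(n)\wedge\{\psi_{\alpha_{\max}}(n)+\delta^2\}.$$
This is $O(\Phi)$ if $n_s\le n$ or $\delta^2\ge\psi_{\alpha_t}(n)$. Assume from now on that neither holds. Then $\Phi\asymp\psi_{\alpha_{\max}}(n_s)+\delta^2$, and
$$\mathfrak R\lesssim\Phi+(u+\log d)/n.\tag{9}$$

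*Step 2: the estimated hull.* Since $T_v\Sigma_j\in\mathcal D_{\alpha_s}(M_s)$, we have $\|A_j-T_v\Sigma_j\|\le2\|T_v(S_j-\Sigma_j)\|$. Moreover,
$$\Big\|T_v\sum_j\theta_j\Sigma_j-\Sigma\Big\|\le\delta+Cv^{-\alpha_{\max}}\mathbf 1\{v<d\},$$
as one sees by inserting either $T_v\Sigma$ or $\sum\theta_j\Sigma_j$. For $\bar A=\sum\theta_jA_j\in\mathcal C$, Minkowski's inequality and (6) now give
$$\|\bar A-\Sigma\|_{L^2}^2\lesssim\Phi.\tag{10}$$

Consider a seminorm $|\cdot|$ that depends only on the source samples. Suppose that, for some $\lambda\ge1$ and $\eta\ge0$,
$$|B|\le\lambda\|B\|\ \text{ for symmetric }B,\qquad \|D\|\le12|D|+\eta\ \text{ for }D\in\mathcal C-\mathcal C.\tag{11}$$
A minimizer $\widehat\Sigma$ of $|S-A|$ over $\mathcal C$ satisfies $|\widehat\Sigma-\bar A|\le2|S-\bar A|$. Consequently,
$$\|\widehat\Sigma-\Sigma\|\le24|S-\Sigma|+25\lambda\|\bar A-\Sigma\|+\eta.\tag{12}$$
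We apply (5) to the first term conditionally on the source samples.

*Step 3: few sources.* Suppose $2\le K\le2n+1$. The span of $\mathcal C-\mathcal C$ has dimension at most $K-1$, so its spectral-norm unit sphere has a $1/2$-net of size at most $5^{K-1}$. For each net point, choose a unit eigenvector $x$ with eigenvalue $\pm1$. Let $|B|$ be the maximum of $|x^\top Bx|$ over these vectors, or zero if the span is trivial.

Then $\|D\|\le2|D|$ on the span, so (11) holds with $\lambda=1$ and $\eta=0$. By (5), (10) and (12),
$$\mathfrak R\lesssim\Phi+(K-1)/n.\tag{13}$$
For $K=1$, this follows directly from (10).

*Step 4: Algorithm 1.* Suppose $\kappa\le u$, and write $\alpha=\alpha_s$. Since $R_\ell\ge3R_{\ell-1}$, every fixed negative power of $R_\ell$ is summable. The numbers $y_\ell=R_\ell^{\alpha/4}$ tend to infinity and satisfy $y_{\ell+1}\ge e^{\alpha y_\ell/4}$. Thus $y_{\ell+2}\ge e^{y_\ell}$ after a bounded number of steps, and $L\lesssim\log^*n$.

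Fix $\ell\ge1$ and put $R=R_{\ell-1}$. Because $k_{\ell-1}$ divides $k_\ell$, the operator $U_\ell$ retains a subset of the entries kept by $T_{k_\ell}$, all at distance greater than $k_{\ell-1}$ from the diagonal. Lemma 2.1 therefore applies with $a=2M_s(R\kappa)^{-\alpha}$. Unless a single vector suffices, its parameter $s$ satisfies
$$s\lesssim a^2/\varepsilon_\ell^2\lesssim R^{-\alpha}n\kappa^{-2\alpha-1}=R^{-\alpha}\kappa/\Lambda.$$
The function $z\mapsto z\log(e+b/z)$ is increasing for $b>0$. By (7),
$$h\lesssim\frac{R^{-\alpha}\kappa}\Lambda\log\Big(e+\frac{K\Lambda R^\alpha}\kappa\Big)\lesssim\kappa R^{-\alpha}\log(eR)\lesssim\kappa R^{-3\alpha/4}.$$
A window has at most $4R_\ell\kappa$ coordinates, and $\log R_\ell\lesssim R^{\alpha/4}$. Hence
$$\log|\mathcal W_{\ell,I}|\lesssim\kappa R^{-3\alpha/4}\log(e+4R_\ell R^{\alpha})\lesssim\kappa R^{-\alpha/2}.$$

Also $\log|\mathcal W_{0,I}|\lesssim\kappa$. Each level has at most $d$ windows, and $\|U_\ell B\|\le6\|B\|$ by (4). Summing (5) over the levels gives
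$$\big\||S-\Sigma|_\star\big\|_{L^2}\lesssim\sqrt{\kappa/n}+L\sqrt{(\log d)/n}.$$

For $D\in\mathcal C-\mathcal C$, write $D=\sum_{\ell=0}^LU_\ell D+(D-T_{k_L}D)$. By (4), the net at level zero and Lemma 2.1 at the other levels,
$$\|D\|\le12|D|_\star+3\sum_{\ell=1}^L\varepsilon_\ell+2M_sk_L^{-\alpha}\le12|D|_\star+C\sqrt{\kappa/n}.$$
Thus (11) holds with $\lambda=6(L+1)$ and $\eta=C\sqrt{\kappa/n}$. From (10) and (12),
$$\mathfrak R\lesssim\kappa/n+(\log^*n)^2\{\Phi+(\log d)/n\}.\tag{14}$$

*Step 5: combining the bounds.* If $K-1\le(\kappa\wedge u)+\log d$, then $K-1\le2n$ and $(K-1)/n\le\Psi+\Upsilon$, so (13) suffices. Otherwise $\Psi=(\kappa\wedge u)/n$ and $\Upsilon=(\log d)/n$. We then use (9) if $u\le\kappa$ and (14) if $\kappa<u$. The last case requires $\kappa<u\wedge(K-1)$, which also proves the final assertion. $\square$

**A.4. Proof of Theorem 2.3.** We construct two families that are hard to estimate from $N$ observations, and then place them in the model.

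*An off-diagonal family.* Let $k=ab$, where $a$ is a power of two, $b$ is a positive integer and $2k\le d$. Let $H$ be an orthogonal $a\times a$ Hadamard matrix, with columns $h_i$ and entries $\pm a^{-1/2}$. Define
$$\mathcal X=\{x\in\mathbb R^k:\|x\|_\infty\le1,\ \|(H\otimes I_b)^\top x\|_\infty\le1\}.$$

Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal X$ has standard Gaussian measure at least $0.68^{2k}$, and volume at least $(0.68^2\sqrt{2\pi})^k\ge1$. A ball of radius $\sqrt k/40$ has volume at most $(\sqrt{2\pi e}/40)^k\le e^{-2k}$. Hence $\mathcal X$ contains at least $e^{2k}$ points at mutual distance at least $\sqrt k/40$.

Put $E_x=\mathcal E(\mathbf 1x^\top/k)$, with $\mathcal E$ as in Section 3.2. Then $\|E_x\|=\|x\|/\sqrt k$ and $\|E_x\|_1\le\|x\|_\infty$. In particular,
$$I+tE_x\in\mathcal B_\alpha(M)\quad\text{if }\|x\|_\infty\le1\text{ and }0\le t\le M(2k)^{-\alpha}\wedge\tfrac12.\tag{15}$$
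For $x\in\mathcal X$ and $\varepsilon\le1/2$, the Kullback–Leibler divergence of $N(0,I+\varepsilon E_x)$ from $N(0,I)$ is $-\frac12\log(1-\varepsilon^2\|x\|^2/k)\le\varepsilon^2$.

If $N\varepsilon^2\le k$, Fano's inequality bounds the error probability for identifying a packing point below by $1-(k+\log2)/(2k)>0.15$. The corresponding covariances are $\varepsilon/40$-separated. Thus this family has minimax risk at least $c\varepsilon^2$.

*A diagonal family.* Let $1\le m\le\log_2d$, and index the first $2^m$ coordinates by $z\in\{\pm1\}^m$. Let $D_i$ be diagonal, with entry $z_i$ at coordinate $z$ and zero at the remaining coordinates. Define $\mu_{i,\pm}=N(0,I\pm D_i/2)$ and, for $\omega\in\{\pm1\}^m$ and $\varepsilon\le1/2$,
$$\mu_\omega=\frac1{2m}\sum_{i=1}^m\{(1+\varepsilon\omega_i)\mu_{i,+}+(1-\varepsilon\omega_i)\mu_{i,-}\}.$$
Its covariance is $\Sigma_\omega=I+\frac\varepsilon{2m}\sum\omega_iD_i$. Thus $\|\Sigma_\omega-I\|_1\le\varepsilon$, and $\|\Sigma_\omega-\Sigma_{\omega'}\|$ is $\varepsilon/m$ times the Hamming distance between $\omega$ and $\omega'$.

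Revealing the mixture label can only increase divergence. Neighboring laws therefore have divergence at most $\frac\varepsilon m\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2/m$. If $4N\varepsilon^2\le m$, Assouad's lemma gives expected error at least $c\varepsilon$, and hence risk of order at least $\varepsilon^2$.

*The term $\Psi$.* We may assume $K\ge2$. Put $k_1=\lceil n\Psi/4\rceil$, so that $k_1\le n\Psi$ and $2k_1\le d\wedge K$. Let
$$b=k_1\wedge\lfloor\log_2(K/k_1)\rfloor\ge1,$$
and let $a$ be the largest power of two not exceeding $k_1/b$. Then $k_1/2<k=ab\le k_1$ and $a2^b\le K$. We claim that
$$k^{2\alpha_s+2}\lesssim nb.\tag{16}$$
If $b=k_1$, this follows from $k^{2\alpha_s+1}\le n$. Otherwise (7) gives $b\gtrsim\log(e+K/\kappa)\gtrsim\Lambda$, while $k^{2\alpha_s+2}\le\kappa^{2\alpha_s+2}=n\Lambda$.

Set $\varepsilon^2=ck/n$ with $c$ small. For $i\le a$ and $z\in\{\pm1\}^b$, let $y_{i,z}=\sqrt a\,h_i\otimes z\in\{\pm1\}^k$. Take Gaussian sources with covariances
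$$I+\varepsilon\sqrt a\,E_{y_{i,z}},$$
repeated if necessary to make $K$. By (16), $\varepsilon^2a=ck^2/(nb)\le Cc\,k^{-2\alpha_s}$. So the sources are admissible by (15). The targets $I+\varepsilon E_x$, $x\in\mathcal X$, are admissible because $\varepsilon^2\le ck^{-2\alpha_t}$.

Every $x\in\mathcal X$ can be written as $\sum_ih_i\otimes z_i$ with $z_i\in[-1,1]^b$. Therefore
$$\frac x{\sqrt a}=\frac1a\sum_{i=1}^a\sqrt a\,h_i\otimes z_i\in\operatorname{conv}\{y_{i,z}\},$$
and $I+\varepsilon E_x$ lies exactly in the source hull. The sources do not depend on $x$, so knowing them gives no information. The risk is at least of order $\varepsilon^2\asymp\Psi$.

*The term $\Upsilon$.* For $K\ge2$, use the diagonal family with $m=\lfloor K/2\rfloor\wedge\lfloor\log_2d\rfloor$, sources $\mu_{i,\pm}$ and $\varepsilon^2=cm/n$.

*The term $\Phi$.* This is the bound of [4, Theorem 2.2], and it also follows from the two families.

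First let source 1 have the target law and let the other sources be $N(0,I)$, so that $N=n_t+n_s$. Use the off-diagonal family with $a=1$, $k=\lceil(N^{1/(2\alpha_{\max}+1)}\wedge d)/4\rceil$ and $\varepsilon^2=ck/N$. Use the diagonal family with $m=\lfloor\log_2d\rfloor$ and $\varepsilon^2=cm/N$. Together these give $\psi_{\alpha_{\max}}(N)$.

Next let all sources be $N(0,I)$. Repeat the two choices with $N=n_t$ and $\alpha_t$ in place of $\alpha_{\max}$, and replace $\varepsilon$ by $\varepsilon\wedge\delta$. This gives $\psi_{\alpha_t}(n_t)\wedge\delta^2$. $\square$

## Supplementary Material B. Proofs for Section 3

**B.1. Preliminaries.** Let $G$ denote a matrix of independent standard normal entries. For independent centered $d_1\times d_2$ random matrices $M_i$, put
$$\sigma^2=\Big\|\sum\mathbb EM_iM_i^\top\Big\|\vee\Big\|\sum\mathbb EM_i^\top M_i\Big\|.$$
We use the following standard facts.

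(a) For a seminorm $\nu$ and $p\ge2$, $\|\nu(G)\|_{L^p}\le C\sqrt p\,\mathbb E\nu(G)$ [12, Section 3.1]. By Jensen's inequality, the moments of a seminorm of a centered Gaussian vector increase with its covariance.

(b) If $G$ has $r$ rows and $\Gamma\succeq0$, then $\mathbb E\|G\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{r\|\Gamma\|}$. This is Chevet's inequality [21, Section 8.7].

(c) If each $M_i$ is a fixed matrix times a standard normal variable, then $\mathbb E\|\sum M_i\|\le\sigma\sqrt{2\log(d_1+d_2)}$ [19, Theorem 4.1.1].

(d) For $p\ge2\vee2\log(d_1+d_2)$,
$$\Big\|\sum M_i\Big\|_{L^p}\le C\sqrt p\,\sigma+Cp\,\big\|\max_i\|M_i\|\big\|_{L^p}.$$
This is [8, Theorem A.1], after symmetrization and dilation.

**Lemma B.1.** *Let $(U_i,V_i)$, $i\le m$, be independent copies of a centered Gaussian vector in $\mathbb R^r\times\mathbb R^k$ whose two marginal covariances have norm at most $3/2$. Put $Z=m^{-1}\sum(U_iV_i^\top-\mathbb EU_iV_i^\top)$. If $p\ge2$ and $r+p\lesssim m$, then every seminorm $\nu$ satisfies*
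$$\|\nu(Z)\|_{L^p}\lesssim\sqrt{p/m}\ \mathbb E\nu(G).$$

*Proof.* We use Gaussian decoupling. Let primes denote independent copies, and put $U^\pm=(U\pm U')/\sqrt2$ and $V^\pm=(V\pm V')/\sqrt2$. Then
$$UV^\top-U'V'^\top=U^+(V^-)^\top+U^-(V^+)^\top,$$
and each term on the right is distributed as $UV'^\top$. By Jensen's inequality,
$$\|\nu(Z)\|_{L^p}\le2\Big\|\nu\Big(m^{-1}\sum U_iV_i'^\top\Big)\Big\|_{L^p}.$$
Given the $U_i$, the last matrix is Gaussian. Its covariance is at most $3\|\widehat\Gamma\|/(2m)$ times the identity, where $\widehat\Gamma=m^{-1}\sum U_iU_i^\top$. By (b) and Gaussian concentration, $\|\widehat\Gamma^{1/2}\|_{L^p}\lesssim1+\sqrt{(r+p)/m}$. Now apply (a). $\square$

**B.2. Proof of Theorem 3.1.** For Gaussian $X$ with $\|\Sigma\|\le3/2$, every matrix $F$ satisfies
$$\operatorname{Var}(X^\top FX)\le C\|F\|_F^2.\tag{17}$$
Hence the orthogonal projection of $S$ onto $\operatorname{span}\{\Sigma_j\}$ has risk $O(K/n)$. A suitable $T_kS$ has risk $O(n^{-2\alpha/(2\alpha+1)})$. It remains to analyze Algorithm 2 when $\sqrt K\le n^{1/(2\alpha+1)}$.

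Put $p=2\log(4d)\asymp\log n$. We show that a block with $\|B_j\|\le a$ satisfies
$$\|\widehat\Theta-\Theta\|_{L^p}\lesssim(\log n)\big(a^{1/2}n^{-1/4}+K^{1/4}n^{-1/2}\big).\tag{18}$$

*Step 1: a basic inequality for $\widehat\Theta_1$.* The rank $r$ of $P$ is at most $\sqrt K$, because $\operatorname{tr}\sum F_lF_l^\top\le K$. Assume $r\ge1$ and identify the range of $P$ with $\mathbb R^r$. Let $\mathcal H=\operatorname{conv}\{PB_j\}$, and let $\Pi$ be the orthogonal projection onto its span. Then $Y_i=P\Theta+\Pi Z_i$, where $Z_1,Z_2$ are independent and are covered by Lemma B.1.

Put $\Delta=\widehat\Theta_1-P\Theta$ and $\xi=\|(\Pi Z_1)(\Pi Z_2)^\top\|$. Compare the objective at $\widehat\Theta_1$ with its value at $P\Theta$. For a top left singular vector $w$ of $\Delta$, this gives
$$\|\Delta\|^2\le2\xi+w^\top\{\Pi(Z_1+Z_2)\}\Delta^\top w+1/n,$$
where $1/n$ allows for the optimization error.

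Let $t=a^{1/2}n^{-1/4}$, and define the seminorm
$$\nu(Z)=\sup\{|w^\top(\Pi Z)D^\top w|:\|w\|=1,\ D\in\mathcal H-\mathcal H,\ \|D\|\le t\}.$$
If $\|\Delta\|>t$, then $t\Delta/\|\Delta\|\in\mathcal H-\mathcal H$ by convexity. Solving the resulting quadratic inequality shows that, in all cases,
$$\|\Delta\|\le t+\sqrt{2\xi+1/n}+\nu(Z_1+Z_2)/t.\tag{19}$$

*Step 2: the linear term.* By (a), we may omit $\Pi$ when bounding $\mathbb E\nu(G)$. At the cost of a factor two, we may also restrict $w$ to a $1/4$-net of size at most $9^r$.

For fixed $w$, the supremum over $D$ is at most $2\max_j|w^\top G(PB_j)^\top w|$, so its mean is at most $2a\sqrt{2\log(2K)}$. This supremum is also a $t$-Lipschitz function of $G$. Gaussian concentration and a union bound give
$$\mathbb E\nu(G)\lesssim a\sqrt{\log(2K)}+t\sqrt r.$$
By Lemma B.1, the last term of (19) satisfies the bound in (18).

*Step 3: the quadratic term.* Let $\{H_l\}$ be an orthonormal basis of the range of $\Pi$. Write $\Pi G=\sum g_lH_l$, and let $W$ be an independent copy of it. Put $\Gamma=\sum H_l^\top H_l$, so that $\operatorname{tr}\Gamma\le K$.

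For unit vectors $y$ and $w$, Bessel's inequality gives
$$y^\top\Gamma y=\sum_{i\le r}\sum_l\langle H_l,e_iy^\top\rangle^2\le r,\qquad \sum_l\|WH_l^\top w\|^2=\sum_{i\le r}\sum_l\langle H_l,we_i^\top W\rangle^2\le\|W\|_F^2.$$
Given $W$, the series $\sum g_lH_lW^\top$ thus has $\sigma\le\|W\|_F\vee\|W\Gamma^{1/2}\|$. We have $\mathbb E\|W\|_F\le\sqrt K$. By (a) and (b), $\mathbb E\|W\Gamma^{1/2}\|\le\sqrt K+r\le2\sqrt K$. Hence (c) gives
$$\mathbb E\|(\Pi G)W^\top\|\lesssim\sqrt{K\log n}.$$

Apply Lemma B.1 first to $Z_1$ with $Z_2$ fixed, and then to the seminorm $Z_2\mapsto\mathbb E_G\|(\Pi G)(\Pi Z_2)^\top\|$. We obtain $\|\xi\|_{L^p}\lesssim(p/n)\sqrt{K\log n}$. By (19), $\widehat\Theta_1-P\Theta$ satisfies the bound in (18). By symmetry, so does $\widehat\Theta_2-\Theta Q$.

*Step 4: the remaining corner.* Let $U_i,V_i$ be the parts of the $i$th observation that index the rows and columns of $\Theta$. Then $(I-P)(\widehat\Theta_3-\Theta)(I-Q)=n^{-1}\sum_iM_i$, where
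$$M_i=\sum_l\zeta_{il}(I-P)F_l(I-Q),\qquad \zeta_{il}=\langle F_l,U_iV_i^\top-\Theta\rangle.$$
By (17), the covariance matrix of $(\zeta_{il})_l$ is at most $CI$. It follows that
$$\mathbb EM_iM_i^\top\preceq C(I-P)\sum_lF_lF_l^\top(I-P)\preceq C\sqrt K\,I,$$
and likewise $\mathbb EM_i^\top M_i\preceq C\sqrt K\,I$.

Each $\zeta_{il}$ is a centered Gaussian quadratic form with bounded variance, so $\|\zeta_{il}\|_{L^p}\lesssim p$. Since $\|M_i\|^2\le\sum_l\zeta_{il}^2$ and $n^{1/p}\le e$, we get $\|\max_i\|M_i\|\|_{L^p}\lesssim p\sqrt K$. By (d),
$$\Big\|n^{-1}\sum M_i\Big\|_{L^p}\lesssim\sqrt{p\sqrt K/n}+p^2\sqrt K/n\lesssim(\log n)K^{1/4}n^{-1/2},$$
where the last step uses $\sqrt K\le n^{1/(2\alpha+1)}$. This proves (18).

*Step 5: assembling the blocks.* Each level has at most $4d$ blocks, lying on four block diagonals. Its error is at most four times the largest block error, and $(4d)^{1/p}\le e$. There are $O(\log n)$ levels. Using (6), and summing (18) with $a=Mk^{-\alpha}$, we find
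$$\|\widehat\Sigma-\Sigma\|_{L^2}\lesssim\sqrt{k_0/n}+(\log n)k_0^{-\alpha/2}n^{-1/4}+(\log^2n)K^{1/4}n^{-1/2}.$$
Since $k_0^{-\alpha}n^{-1/2}\le k_0/n$, the risk is $O\{(k_0+\sqrt K)n^{-1}\log^4n\}$. $\square$

**B.3. Proof of Theorem 3.2.** The matrix $\mathcal E(W_{a,b})$ has $\ell_1$-norm one and is supported within distance $2k$ of the diagonal. Also $\varepsilon^2\le k^{-2\alpha-\gamma}$ and $k\to\infty$. The example therefore belongs to the benchmark model for large $n$.

*Overlaps.* Let $f,f'$ be independent and uniform, and put $\varphi=f+f'$. The form
$$(x,a)\mapsto\varphi(x+a)+\varphi(x)+\varphi(a)+\varphi(0)$$
is a uniformly random alternating bilinear form on $\mathbb F_2^q$. Let $J$ be the dimension of its radical. Then
$$\langle u_f,u_{f'}\rangle^2=k^{-2}\sum_a\sum_x(-1)^{\varphi(x)+\varphi(x+a)}\le2^J/k,\tag{20}$$
because the inner sum vanishes unless $a$ lies in the radical.

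There are at most $4\cdot2^{r(q-r)}$ subspaces of dimension $r$. Each lies in the radical with probability $2^{-r(q-r)-\binom r2}$. Hence $\mathbb P(J\ge r)\le4\cdot2^{-\binom r2}$. The identity
$$rj-\tfrac12r(r-1)=\tfrac12j(j+1)-\tfrac12(r-j)(r-j-1)$$
now gives, for every integer $j\ge1$,
$$\mathbb E\langle u_f,u_{f'}\rangle^{2j}\le4k^{-j}\sum_{r\ge0}2^{rj-\binom r2}\le Ck^{-j}2^{j(j+1)/2}.\tag{21}$$

*The likelihood ratio.* The following calculation is standard for spiked Wishart models; see [1]. Let $\mathcal L_B$ be the likelihood ratio of $N(0,I+B)^{\otimes n}$ with respect to $\mathbb P_0$. For $\|B\|,\|B'\|\le1/2$, Gaussian integration gives $\mathbb E_0\mathcal L_B\mathcal L_{B'}=\det(I-BB')^{-n/2}$.

The Ornstein–Uhlenbeck operator with correlation $t\in[0,1]$ sends $\mathcal L_B$ to $\mathcal L_{t^2B}$. It also multiplies the Hermite component $\mathcal L_B^{(i)}$ of degree $i$ by $t^i$. Taking $B=\Sigma_f-I$ and $B'=\Sigma_{f'}-I$, we get
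$$\sum_{i\ge0}t^i\,\mathbb E_0\mathcal L_B^{(i)}\mathcal L_{B'}^{(i)}=\big(1-t^2\varepsilon^2\langle u_f,u_{f'}\rangle^2\big)^{-n}.$$

Let $\bar{\mathcal L}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto the polynomials of degree at most $2\gamma\log_2k$. Compare coefficients and average over $f,f'$. By (21) and $\binom{n+j-1}j\le n^j$,
$$\mathbb E_0(\bar{\mathcal L}-1)^2=\sum_{1\le j\le\gamma\log_2k}\binom{n+j-1}j\varepsilon^{2j}\,\mathbb E\langle u_f,u_{f'}\rangle^{2j}\le C\sum_{1\le j\le\gamma\log_2k}\big(k^{-\gamma}2^{(j+1)/2}\big)^j.$$
Each base in the last sum is at most $\sqrt2\,k^{-\gamma/2}$, so the sum is $O(k^{-\gamma/2})$. Finally,
$$\mathbb E_1g-\mathbb E_0g=\mathbb E_0\{(\bar{\mathcal L}-1)(g-\mathbb E_0g)\},$$
and the Cauchy–Schwarz inequality completes the proof. $\square$

**B.4. Proof of Proposition 3.3.** Consider the $2^{\binom q2}$ polynomials $f=\sum_{i<j}c_{ij}x_ix_j$. The sum of two distinct ones has a nonzero alternating form, whose rank is at least two. By (20), $\langle u_f,u_{f'}\rangle^2\le1/4$. Therefore
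$$\|\Sigma_f-\Sigma_{f'}\|=\tfrac12\sqrt{1-\langle u_f,u_{f'}\rangle^2}\ge\sqrt3/4.$$
Each sample law has divergence at most $n/4$ from $\mathbb P_0$. By Fano's inequality, the probability of misidentifying $f$ is at least
$$1-\frac{n/4+\log2}{\binom q2\log2}>0.3.$$
The risk is thus bounded below by a universal constant. $\square$
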